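# Generalizing a trial with a noisy proxy: the worst measurement error and the harm it can do

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalizing a randomized trial to a target population requires every shifted treatment effect modifier. When one is missing, a noisy proxy often takes its place. For Gaussian covariates and a linear conditional effect, Colnet et al. (2022) state that the proxy removes a share of the bias equal to its reliability $r$. For nonparametric estimators, this calculation needs Gaussian measurement error. We ask what the worst error law can do. Let $d$ be the standardized shift of the missing covariate. We prove that the smallest share removed, over all independent additive errors with reliability at least $r$, is

$$
(1+o(1))\,r-(1+o(1))\,e^{-1-\pi^2/d^2}\qquad(d\to0),
$$

uniformly in $r$. A proxy can increase the bias at every nonzero shift, but for small shifts the harm is exponentially small. Discrete Gaussian errors attain the bound. If the error may depend on the covariate, the worst relative harm is asymptotically $d^2/8$. If the shift is large, or the effect is only monotone, an almost perfectly reliable proxy can nearly double the bias. We also give explicit bounds at a fixed shift.

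## 1 Introduction

**Context.** The effect measured in a Randomized Controlled Trial (RCT) can be carried to another population by adjusting for the covariates that modify the effect and differ between the populations. Colnet et al. (2022) compute the bias left by a missing covariate. They assume a linear conditional average treatment effect (CATE) and Gaussian covariates with a common covariance matrix. Their Lemma 1 states that substituting a proxy multiplies this bias by one minus the reliability.

Their proxy assumption fixes only the first two moments of the error. The proof, however, takes the regression of the covariate on the proxy to be linear. For independent errors this forces the error to be Gaussian (Lindley, 1947). Real errors can be skewed, discrete or contaminated by gross mistakes, and a flexible estimator then learns a nonlinear regression. Does the reliability still guarantee anything? Can the proxy be worse than no proxy, and by how much?

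**Prior work.** For linear adjustment, the link between reliability and bias reduction is classical (Cochran and Rubin, 1973). The claim that adjusting for a mismeasured confounder removes part of the bias goes back to Greenland (1980). Ogburn and VanderWeele (2012, 2013) give counterexamples and sufficient monotonicity conditions for discrete confounders, and Gabriel et al. (2022) study dichotomization.

The closest general result we know is that of Zhang and Lee (2025). They prove attenuation under monotonicity and a positive dependence condition, which covers additive errors with a log-concave density. Such results give the direction of the change for well-behaved errors. They do not determine the worst case over all error laws.

Another approach uses extra information to remove the bias, such as a second proxy (Su et al., 2026) or several trials (Zhou, 2027). We study the plain substitution of a single proxy.

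**Contributions.** Section 2 reduces the problem to one number, the share of the bias removed. Section 3 first bounds this share for an arbitrary proxy. It then gives the main result, Theorem 2, which finds the worst case over independent errors for small shifts, with its leading constant and without any condition on the shape or tails of the error. It also shows why independence, linearity and a small shift are needed. Section 4 evaluates the bounds. The remaining proofs are in the supplementary information.

## 2 Problem setting: substituting a proxy

### 2.1 Notations

Let $Q$ denote the trial population and $P$ the target population. The potential outcomes are $Y(0)$ and $Y(1)$, and the estimand is $\tau=\mathbb E_P[Y(1)-Y(0)]$. The covariates are $X=(X_{obs},X_{mis})$, where $X_{mis}$ is scalar. Both data sets record $X_{obs}$ and a proxy $X_{prox}$.

Treatment is randomized in the trial, so the data identify

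$$
\begin{aligned}
\tau_{obs}&=\mathbb E_P\big[\mathbb E_Q[Y(1)-Y(0)\mid X_{obs}]\big],\\
\tau_{prox}&=\mathbb E_P\big[\mathbb E_Q[Y(1)-Y(0)\mid X_{obs},X_{prox}]\big].
\end{aligned}
$$

These are the quantities estimated by the G-formula, weighting and doubly robust methods when their nuisance functions are learned consistently. We compare $B_{obs}=\tau_{obs}-\tau$ with $B_{prox}=\tau_{prox}-\tau$.

### 2.2 Model and hypotheses

The first two assumptions are the model of Colnet et al. (2022).

**Assumption 1 (Linear CATE).** In both populations, $\mathbb E[Y(1)-Y(0)\mid X,X_{prox}]=\langle\delta,X\rangle$.

**Assumption 2 (Gaussian shift).** The vector $X$ is Gaussian under $P$ and $Q$, with the same invertible covariance matrix.

Put $\sigma^2=\operatorname{Var}(X_{mis}\mid X_{obs})$ and

$$
Z=\frac{X_{mis}-\mathbb E_Q[X_{mis}\mid X_{obs}]}{\sigma}.
$$

In both populations $Z$ is independent of $X_{obs}$. Its law is $\mathcal N(0,1)$ under $Q$ and $\mathcal N(d,1)$ under $P$, for some $d$. We assume $\delta_{mis}\neq0$ and $d\neq0$, since otherwise both biases vanish. Changing signs if necessary, we take $d>0$.

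**Assumption 3 (Common measurement process).** We have $X_{prox}=X_{mis}+\sigma\xi$. The law of $\xi$ given $X$ depends only on $Z$ and is the same in both populations.

**Assumption 4 (Independent error).** The error $\xi$ is independent of $X$. Its law is denoted by $\nu$.

Write $W=Z+\xi$. The *reliability* is $r=\operatorname{Corr}_Q(Z,W)^2$, set to zero when the correlation is undefined. Under Assumption 4 it equals $r(\nu)=1/(1+\operatorname{Var}\xi)$.

### 2.3 The share of the bias removed

Define

$$
\psi(w)=\mathbb E_Q[Z\mid W=w],\qquad G=\frac{\mathbb E_P[\psi(W)]}{d}.
$$

**Lemma 1.** *Under Assumptions 1–3,*

$$
B_{obs}=-\delta_{mis}\,\sigma d,\qquad B_{prox}=(1-G)\,B_{obs}.
$$

*If Assumption 4 also holds, let $f=\phi*\nu$, where $\phi$ is the standard normal density. Then $\psi=-f'/f$ and*

$$
G=G(d,\nu)=\frac1d\int f(w-d)\,\psi(w)\,\mathrm dw. \tag{1}
$$

*Proof.* The CATE is a function of $X_{obs}$ plus $\delta_{mis}\sigma Z$. The pairs $(X_{obs},X_{prox})$ and $(X_{obs},W)$ carry the same information, and $(Z,W)$ is independent of $X_{obs}$. The two adjustments therefore replace $\mathbb E_P[Z]=d$ by $0$ and by $\mathbb E_P[\psi(W)]$, respectively. Finally, $\phi'(z)=-z\phi(z)$ gives $\psi=-f'/f$. ∎

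The expression for $B_{obs}$ is Theorem 1 of Colnet et al. (2022), and that for $\psi$ is Tweedie's formula (Efron, 2011). Gaussian error gives $\psi(w)=rw$ and $G=r$. When $G<0$, the proxy increases the bias by the fraction $-G$, which we call the *harm*.

## 3 Impact of a proxy for a linear CATE

### 3.1 An arbitrary proxy

We first allow the error to depend on the missing covariate. This gives an elementary baseline for the main result.

**Theorem 1.** *Under Assumptions 1–3:*

1. *$-1\le G\le1$. A proxy never reverses the bias and at most doubles it.*
2. *$G\ge\frac12\big(1-\sqrt{e^{d^2}-1}/d\big)$.*
3. *$G>0$ whenever $r>1-d^2/(e^{d^2}-1)$.*

*Parts 2 and 3 are sharp as $d\to0$. The largest harm is $(1+o(1))\,d^2/8$, and the reliability needed to exclude harm is $(1+o(1))\,d^2/2$.*

The proof is in Section A.

### 3.2 Main result

For $0\le r\le1$, define

$$
G_*(d,r)=\inf\{G(d,\nu):r(\nu)\ge r\},\qquad H(d)=e^{-1-\pi^2/d^2}.
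$$

At $r=0$ the infimum covers every probability law on $\mathbb R$.

**Theorem 2 (Worst independent error).** *Under Assumptions 1–4,*

$$
\lim_{d\to0}\ \sup_{0\le r\le1}\ \frac{\big|G_*(d,r)-\big(r-H(d)\big)\big|}{r+H(d)}=0 .
$$

The lower bound on $G_*$ is proved in Section B and the upper bound in Section C.

**Corollary 1.** *Under Assumptions 1–4:*

1. *As $d\to0$, $\ \sup_\nu B_{prox}/B_{obs}=1+(1+o(1))H(d)$.*
2. *Fix $\varepsilon\in(0,1)$. For small $d$, every error with reliability at least $(1+\varepsilon)H(d)$ reduces the bias, and some error with reliability at least $(1-\varepsilon)H(d)$ increases it.*
3. *There are universal constants $0<c<C$ such that, for every $d>0$,*

$$
c\,e^{-\pi^2/d^2}\le\sup_\nu\frac{B_{prox}}{B_{obs}}-1\le C\,e^{-\pi^2/d^2}.
$$

**Comment on the reliability formula.** Under Assumption 4 with finite variance, a G-formula fitted by linear regression removes exactly the share $r$. For the nonparametric fit and a fixed $\nu$, the share tends to the Fisher information $I=\int f\psi^2$ as $d\to0$. The Cramér–Rao inequality gives $I\ge r$, with equality only for Gaussian error.

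That classical argument gives no control uniform in $\nu$, and Corollary 1 shows that harmful errors exist at every shift. Theorem 2 supplies the uniform statement. The reliability formula is asymptotically the worst case, up to the additive term $H(d)$.

**Where does $\pi^2$ come from?** Lemma 3 below writes $G$, up to a remainder, as an integral of $\sin(d\omega)/(d\omega)$ against the spectrum of $(\sqrt f)'$. Only frequencies above $\pi/d$ contribute negatively. Convolution with the Gaussian covariate damps the energy of $f$ at frequency $\omega$ by $e^{-\omega^2}$. The main work is to transfer this damping from $f$ to $\sqrt f$, uniformly in $\nu$.

**What if the shift is large, or the CATE is nonlinear?** In either case rare gross errors can do substantial harm.

**Proposition 1.** *Let the independent error equal $J$ with probability $J^{-3}$, and $0$ otherwise. As $J\to\infty$, its reliability tends to one, and:*

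1. *For a linear CATE and $d=J/2+\sqrt J$, we have $B_{prox}/B_{obs}\to2$.*
2. *For the monotone CATE $\mathbf 1\{Z>J/2+1\}$, we have $\liminf_{J\to\infty}\lim_{d\to0}B_{prox}/B_{obs}\ge2$.*

Thus the factor two in Theorem 1 is optimal, and Theorem 2 cannot follow from monotonicity of the CATE alone.

**What if the error is Gaussian and the covariate is not?** The two roles can be exchanged.

**Corollary 2.** *Keep Assumption 1, and let $X_{obs}$ have mutually absolutely continuous laws under $P$ and $Q$. Suppose $X_{mis}$ is independent of $X_{obs}$ in both populations. Let it have any integrable law in the trial, translated by $\Delta>0$ in the target. Let $X_{prox}-X_{mis}$ be an independent $\mathcal N(0,\sigma_{prox}^2)$ error, and put $d=\Delta/\sigma_{prox}$.*

*Then $|B_{prox}|\le|B_{obs}|$. The bias can change sign, and the infimum of $B_{prox}/B_{obs}$ over covariate laws is $-(1+o(1))H(d)$ as $d\to0$.*

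### 3.3 Sensitivity analysis at a fixed shift

The $o(1)$ terms in Theorem 2 are not explicit. The following weaker bound can be evaluated directly.

**Proposition 2.** *Under Assumptions 1–4, let $d<4/\sqrt3$ and put*

$$
a=1-\frac{\sqrt3}{4}\,d,\qquad \gamma=\frac1d\sqrt{e^{d^2}-1-d^2-d^4/2}.
$$

*Then $G\ge-\gamma^2/(4a)$. If $r\ge\gamma^2/(4a^2)$, then also $G\ge ar-\gamma\sqrt r$.*

**Procedure 1 (Proxy with an unknown error law).**

1. Choose plausible values of $\delta_{mis}\sigma$, $d$ and $r$.
2. For each choice, compute $B_{obs}$ and the largest applicable lower bound $\underline G$ from Theorem 1 and Proposition 2.
3. Report the interval with endpoints $0$ and $(1-\underline G)B_{obs}$. It contains $B_{prox}$.

## 4 Numerical illustration

The table evaluates closed-form expressions for the harm. The attained values are limits of discrete Gaussian errors, computed from (10) with $\omega=\pi/d+d/(2\pi)$.

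| Shift $d$ | Upper bound, any proxy | Upper bound, independent error | Attained, independent error | $H(d)$ |
|---|---|---|---|---|
| 0.25 | 0.0080 | $1.9\times10^{-4}$ | $9.7\times10^{-70}$ | $9.7\times10^{-70}$ |
| 0.5 | 0.033 | 0.0036 | $2.6\times10^{-18}$ | $2.6\times10^{-18}$ |
| 1 | 0.16 | 0.097 | $1.9\times10^{-5}$ | $1.9\times10^{-5}$ |
| 2 | 1 | 1 | 0.033 | 0.031 |

At $d=0.5$, Theorem 1 certifies that any proxy with reliability above $0.12$ helps. For independent errors, Proposition 2 lowers this requirement to $0.02$.

## Conclusion

For a linear CATE and a small Gaussian shift, independence of the measurement error protects against almost all harm, whatever the shape of its law. The worst harm and the reliability needed to exclude it are both asymptotic to $e^{-1-\pi^2/d^2}$.

The results concern identification bias with one missing covariate, and do not address sampling variance. We have not determined the exact worst case at a fixed shift. In particular, we do not know whether lattice errors are extremal for every $d$.

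## References

Canonne, C., Kamath, G. and Steinke, T. (2020). The discrete Gaussian for differential privacy. *NeurIPS* 33.

Cochran, W. G. and Rubin, D. B. (1973). Controlling bias in observational studies: a review. *Sankhyā A* 35.

Colnet, B., Josse, J., Varoquaux, G. and Scornet, E. (2022). Causal effect on a target population: a sensitivity analysis to handle missing covariates. *Journal of Causal Inference* 10. arXiv:2105.06435.

Efron, B. (2011). Tweedie's formula and selection bias. *JASA* 106.

Gabriel, E. E., Peña, J. M. and Sjölander, A. (2022). Bias attenuation results for dichotomization of a continuous confounder. *Journal of Causal Inference* 10.

Greenland, S. (1980). The effect of misclassification in the presence of covariates. *American Journal of Epidemiology* 112.

Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Annals of Statistics* 37.

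Lindley, D. V. (1947). Regression lines and the linear functional relationship. *JRSS Supplement* 9.

NIST. *Digital Library of Mathematical Functions*, §20.5.

Ogburn, E. L. and VanderWeele, T. J. (2012). On the nondifferential misclassification of a binary confounder. *Epidemiology* 23.

Ogburn, E. L. and VanderWeele, T. J. (2013). Bias attenuation results for nondifferentially mismeasured ordinal and coarsened confounders. *Biometrika* 100.

Shapiro, H. S. (1975). Majorant problems for Fourier coefficients. *Quarterly Journal of Mathematics* 26.

Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control* 2.

Su, Z., Rytgaard, H. C., Ravn, H. and Eriksson, F. (2026). Proximal indirect comparison. *Biometrika* 113.

Zhang, J. and Lee, J. (2025). A general condition for bias attenuation by a nondifferentially mismeasured confounder. *Biometrika*. arXiv:2409.12928.

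Zhou, Y. (2027). Transporting treatment effects with unobserved effect modifiers using aggregate trial data. arXiv:2612.45144.

# Supplementary information

## A Proofs of the explicit bounds and examples

In this section norms and inner products are those of $L^2(Q)$. Let $\Pi$ be conditional expectation given $W$. The density of the target law of $(Z,W)$ with respect to its trial law is $L=e^{dZ-d^2/2}$. Hence

$$
dG=\langle\Pi Z,L-1\rangle,\qquad\langle Z,L-1\rangle=d,\qquad\|L-1\|^2=e^{d^2}-1 .
$$

Conditional expectation predicts at least as well as linear regression, so $\|\Pi Z\|^2\ge r$.

### A.1 Proof of Theorem 1

*Part 1.* Since $L$ increases with $Z$, we have $d(1-G)=\mathbb E_Q\operatorname{Cov}_Q(Z,L\mid W)\ge0$. For the other bound, apply the entropy inequality $\mathbb E_Q[Lu]\le\mathbb E_Q[L\log L]+\log\mathbb E_Q[e^u]$ to $u=-d\,\Pi Z$. With Jensen's inequality, it gives

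$$
-d^2G\le \frac{d^2}2+\log\mathbb E_Q[e^{-dZ}]=d^2 .
$$

*Part 2.* The operator $2\Pi-\mathrm{Id}$ is an isometry. Therefore

$$
2dG-d=\langle(2\Pi-\mathrm{Id})Z,L-1\rangle\ge-\|L-1\|.
$$

*Part 3.* The angle between $Z$ and $\Pi Z$ has cosine $\|\Pi Z\|\ge\sqrt r$. The angle between $Z$ and $L-1$ has cosine $d/\sqrt{e^{d^2}-1}$. By hypothesis the squares of these cosines sum to more than one, so the angles sum to less than $\pi/2$. Hence $\langle\Pi Z,L-1\rangle>0$.

*Sharpness.* Fix $t\in(0,1/2)$, put $c=td$, and take $\xi=-(Z^2-1)/(2c)$. The reliability is $2c^2/(1+2c^2)\sim2t^2d^2$. Observing $W$ is equivalent to observing $|T|$, where $T=Z-c$. Thus

$$
\Pi Z=c-T\tanh(cT)=c-cT^2+\tfrac13c^3T^4+O(c^5T^6).
$$

Under $P$, $T\sim\mathcal N(d-c,1)$. It follows that $dG=-c(d-c)^2+c^3+O(d^5)$, that is,

$$
G=-t(1-2t)d^2+O(d^4).
$$

Take $t=1/4$ for part 2 and let $t\uparrow1/2$ for part 3. ∎

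### A.2 Proof of Proposition 1

The error variance is at most $1/J$, so $r\to1$. The posterior probability of a gross error is the increasing function

$$
p(w)=Q(\xi=J\mid W=w)=\frac1{1+(J^3-1)e^{-J(w-J/2)}} .
$$

Since $Z-\psi(W)=Jp(W)-\xi$ and $W\ge Z$, in both populations

$$
\mathbb E[Z-\psi(W)\mid Z]\ge Jp(Z)-J^{-2}. \tag{2}
$$

In part 1, $\mathbb E_P[p(Z)]\to1$ and $J/d\to2$. Thus (2) gives $\liminf(1-G)\ge2$, and Theorem 1 gives the reverse inequality.

In part 2, put $z_0=J/2+1$ and $u=\mathbf 1\{Z>z_0\}$. Then $B_{obs}=-\langle u,L-1\rangle$ and $B_{prox}=-\langle u-\Pi u,L-1\rangle$. As $d\to0$, $(L-1)/d\to Z$ in $L^2(Q)$. The ratio of the biases therefore tends to

$$
\frac{\mathbb E_Q[Z-\Pi Z\mid Z>z_0]}{\mathbb E_Q[Z\mid Z>z_0]}\ge\frac{Jp(z_0)-J^{-2}}{z_0+1/z_0}.
$$

The right side tends to $2$. ∎

### A.3 Proof of Proposition 2

Put $I=\int f\psi^2\ge r$. The Hermite expansion of $L$ is

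$$
L=1+dZ+\tfrac12d^2(Z^2-1)+R,\qquad\|R\|=d\gamma .
$$

Also $\mathbb E_Q[Z^2-1\mid W]=f''/f$, and so $\psi'=1-\operatorname{Var}_Q(Z\mid W)\le1$. Integration by parts gives

$$
\int\psi f''=\int f\psi\psi'=\frac12\int f\psi^3,\qquad\int f\psi^4=3\int f\psi^2\psi'\le3I .
$$

There are no boundary terms. Each function involved is $f$ times a polynomial in conditional moments of $Z$, and is integrable together with its derivative.

By Cauchy–Schwarz, $|\int f\psi^3|\le\sqrt3\,I$. Substituting the expansion of $L$ in $dG=\langle\Pi Z,L\rangle$ yields $G\ge aI-\gamma\sqrt I$. This quadratic in $\sqrt I$ has minimum $-\gamma^2/(4a)$ and increases beyond $\gamma/(2a)$. ∎

## B Proof of Theorem 2: the lower bound

Throughout, $0<d\le1/e$. **All constants, all $o(1)$ terms and all conditions that $d$ be small are uniform in $\nu$.** The norm is that of $L^2(\mathbb R)$, and $\hat u(\omega)=\int e^{-i\omega t}u(t)\,\mathrm dt$.

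Three known ideas enter the proof. The link between Fisher information and the uncertainty principle for $\sqrt f$ is due to Stam (1959). Derivatives of Gaussian mixtures are controlled through posterior moments, as in Jiang and Zhang (2009). Positivity of $\nu$ is used as in Wiener's argument for positive definite functions (see Shapiro, 1975).

### B.1 Notation and local bounds

Put $h=\sqrt f$, so that $\|h\|=1$ and $h'=-\psi h/2$. The symmetric measure

$$
\mu(\mathrm d\omega)=\frac2\pi\,\omega^2|\hat h(\omega)|^2\,\mathrm d\omega
$$

has total mass $I=4\|h'\|^2\le1$. Write $D(w)=h(w-d)-h(w)$.

Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Split $h=h_0+h_1$, where $\hat h_0(\omega)=\chi(\sqrt d\,\omega)\hat h(\omega)$, and set

$$
I_0=4\|h_0'\|^2=\int\chi(\sqrt d\,\omega)^2\,\mu(\mathrm d\omega).
$$

The weight $\rho(t)=\frac32(1+|t|)^{-4}$ is a probability density with second moment one. Define the local mass and the local variation by

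$$
M=\rho*f,\qquad V(w)=\int\rho(t)\big(h(w-t)-h(w)\big)^2\,\mathrm dt .
$$

We have $\rho(w-t)\le(1+|t|)^4\rho(w)$, and consequently $\rho\le C\rho*\phi$. We also have $\|h(\cdot-t)-h\|\le|t|\,\|h'\|$. Therefore

$$
M(w-t)\le(1+|t|)^4M(w),\qquad M\le2f+2V,\qquad\int V\le I/4 . \tag{3}
$$

Finally, if $\hat b$ and its first four derivatives are integrable, Fourier inversion gives

$$
|b|\le C\big(\|\hat b\|_1+\|\hat b^{(4)}\|_1\big)\rho . \tag{4}
$$

**Lemma 2.** *For all integers $j,N\ge0$, pointwise,*

$$
|h^{(j)}|^2\le C_jM,\qquad D^2|\psi|^j\le C_jM,\qquad|h_1|+|h_1'|\le C_Nd^N\sqrt M .
$$

*Proof.* Since $e^{2|z|}\phi(z)\le C(\rho*\phi)(z)$, convolution with $\nu$ gives

$$
f(w)\,\mathbb E_Q[e^{2|Z|}\mid W=w]\le CM(w).
$$

Each ratio $f^{(i)}/f$ is the conditional expectation of a polynomial in $Z$. By Young's and Jensen's inequalities, any fixed polynomial in these ratios is bounded in absolute value by a constant times $\mathbb E_Q[e^{2|Z|}\mid W]$. The function $(h^{(j)}/h)^2$ is such a polynomial, which proves the first bound.

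For the second, put $\ell(w)=f(w-d)/f(w)=\mathbb E_Q[L\mid W=w]$. Then $\ell^2\le\mathbb E_Q[e^{2|Z|}\mid W]$, and

$$
D^2|\psi|^j\le f\,(1+\ell)|\psi|^j\le f\big((1+\ell)^2+\psi^{2j}\big)\le C_jM .
$$

For the third, take $j\ge2$ and define $m_j$ by $\hat m_j(\omega)=(1-\chi(\omega))/(i\omega)^j$. By (4), $|m_j|\le C_j\rho$. Comparing Fourier transforms shows that

$$
h_1(w)=d^{j/2}\int m_j(t)\,h^{(j)}(w-\sqrt d\,t)\,\mathrm dt .
$$

The same formula gives $h_1'$ in terms of $h^{(j+1)}$. Apply the first bound, (3) and $\int\rho(t)(1+|t|)^2\,\mathrm dt=3$, with $j\ge2N$. ∎

### B.2 Reduction to a spectral integral

Write $\operatorname{sinc}x=\sin(x)/x$.

**Lemma 3.** *We have*

$$
\Big|G-\int\operatorname{sinc}(d\omega)\,\mu(\mathrm d\omega)\Big|\le\sqrt d\,I_0+Cd^4I .
$$

*Proof.* Substitute $f(\cdot-d)=f+2hD+D^2$ in (1). We have $\int f\psi=0$, $2h\psi=-4h'$ and $D=-\int_0^dh'(\cdot-t)\,\mathrm dt$. Plancherel's theorem then gives the exact identity

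$$
G=\int\operatorname{sinc}(d\omega)\,\mu(\mathrm d\omega)+\frac1d\int D^2\psi .
$$

Since $\|D\|^2\le d^2I/4$, the set $\{|\psi|\le d^3\}$ contributes at most $d^4I/4$ to the last term.

Let $E=\{|\psi|>d^3\}$. Markov's inequality and (3) give $\int_EM\le3d^{-6}I$. Put $D_0=h_0(\cdot-d)-h_0$. By Lemma 2 and (3), $|D-D_0|\le C_Nd^N\sqrt M$. Using $|\psi|\le d^{-1/2}+d^{11}|\psi|^{23}$ and Lemma 2 again,

$$
D^2|\psi|\le2d^{-1/2}D_0^2+Cd^{11}M .
$$

Since $\|D_0\|^2\le d^2I_0/4$, the set $E$ contributes at most $\frac12\sqrt d\,I_0+Cd^4I$. ∎

### B.3 Passing from $f$ to $\sqrt f$

The next lemma is the key step. Its error term is only polynomially small in $d$, but it is proportional to $I$. This will allow us to absorb it into the spectral integral.

**Lemma 4.** *Let $\mathcal Lu=cu'+b*u$, where $c\in\{0,1\}$ and $b$ may be complex. Suppose its symbol $\lambda(\omega)=ic\omega+\hat b(\omega)$ vanishes for $|\omega|\le2d^{-1/2}$. Suppose also that, for a probability density $k$, an integer $K\ge0$ and a number $\alpha\ge0$,*

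$$
|b|\le d^{-K}\rho,\qquad k\le d^{-K}\rho,\qquad|\mathcal Lf|\le\alpha\,k*f .
$$

*Then*

$$
\int\frac{|\lambda(\omega)|^2}{\omega^2}\,\mu(\mathrm d\omega)\le(1+Cd)\,\alpha^2+C_Kd^4I .
$$

*Proof.* Since $\int b=\lambda(0)=0$, expanding $f=h^2$ gives

$$
2h(w)\,\mathcal Lh(w)=\mathcal Lf(w)-\int b(t)\big(h(w-t)-h(w)\big)^2\,\mathrm dt . \tag{5}
$$

Put $\theta=d^{2K+6}$ and distinguish two kinds of points.

*Points where $V\le\theta f$.* Minkowski's inequality gives

$$
\sqrt{k*f}\le h+\sqrt{d^{-K}V}\le(1+d^3)h .
$$

The integral in (5) has modulus at most $d^{-K}V\le d^3h\sqrt V$. Hence $2|\mathcal Lh|\le(1+d^3)^2\alpha h+d^3\sqrt V$.

*Points where $V>\theta f$.* Here (3) gives $M\le4V/\theta$. The condition on the symbol implies $\mathcal Lh=\mathcal Lh_1$. Lemma 2 with $N=2K+6$, together with (3), gives

$$
|\mathcal Lh|\le|h_1'|+d^{-K}\rho*|h_1|\le C_Kd^{K+6}\sqrt M\le C_Kd^3\sqrt V .
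$$

Combining the two cases and taking norms, we obtain

$$
2\|\mathcal Lh\|\le(1+d^3)^2\alpha+C_Kd^3\sqrt I .
$$

The integral in the statement equals $4\|\mathcal Lh\|^2$. Square the last inequality using $(x+y)^2\le(1+d)x^2+(1+1/d)y^2$. ∎

### B.4 The harmful frequencies

Put $\omega_0=\pi/d$ and $s=d\log(1/d)$. Note that $s\ge d$.

**Lemma 5.** *For every $\varepsilon>0$ and all sufficiently small $d$,*

$$
\mu\big(|\omega|>\omega_0+3s\big)\le Cd^4\big(e^{-\omega_0^2}+I\big), \tag{6}
$$

$$
\frac1{\omega_0^2}\int_{|\omega-\omega_0|\le3s}e^{2\omega_0(\omega-\omega_0)}\,\mu(\mathrm d\omega)\le(1+\varepsilon)e^{-\omega_0^2}+C_\varepsilon d^4I . \tag{7}
$$

*Proof of (6).* Fix a smooth function $\beta:\mathbb R\to[0,1]$ equal to zero on $(-\infty,0]$ and to one on $[1,\infty)$. Put $\omega_1=\omega_0+2s$, and take $c=1$ and

$$
\lambda(\omega)=i\omega\,\beta\Big(\frac{|\omega|-\omega_1}{d}\Big).
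$$

The function $\hat b=\lambda-i\omega$ is smooth and supported in $|\omega|\le\omega_1+d$. By (4), $|b|\le Cd^{-6}\rho$.

The function $\lambda(\omega)e^{-\omega^2/2}$ and its first four derivatives are bounded by $C|\omega|^5e^{-\omega^2/2}\mathbf 1\{|\omega|\ge\omega_1\}$. Also $e^{-\omega_1^2/2}\le d^{2\pi}e^{-\omega_0^2/2}$. Thus (4) gives

$$
|\mathcal L\phi|\le C\omega_1^4e^{-\omega_1^2/2}\rho\le Cd^2e^{-\omega_0^2/2}\,\rho*\phi .
$$

After convolution with $\nu$, Lemma 4 applies with $k=\rho$, $K=7$ and $\alpha=Cd^2e^{-\omega_0^2/2}$. Since $|\lambda(\omega)|=|\omega|$ for $|\omega|>\omega_0+3s$, this proves (6).

*Proof of (7).* Choose a probability density $k_1$ whose Fourier transform is smooth and compactly supported, with $|\hat k_1|^2\ge1/(1+\varepsilon/2)$ on $[-3,3]$. One can square the inverse transform of $\chi$, normalize it and rescale it. Put $k(t)=sk_1(st)$, and take $c=0$ and

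$$
\lambda(\omega)=\hat b(\omega)=e^{\omega_0(\omega-\omega_0)}\,\hat k_1\Big(\frac{\omega-\omega_0}{s}\Big).
$$

This symbol is supported in $|\omega-\omega_0|\le A_\varepsilon s$ for some $A_\varepsilon$. There the exponential is at most $d^{-\pi A_\varepsilon}$, and each differentiation costs at most a factor $C_\varepsilon/d$. By (4), both $|b|$ and $k$ are at most $d^{-K}\rho$, for some $K$ depending only on $\varepsilon$.

Completing the square gives

$$
\lambda(\omega)e^{-\omega^2/2}=e^{-\omega_0^2/2}\,\widehat{k*\phi}(\omega-\omega_0).
$$

Hence $|b*\phi|=e^{-\omega_0^2/2}\,k*\phi$. Because $\nu$ is a positive measure, $|b*f|\le e^{-\omega_0^2/2}\,k*f$.

Lemma 4 now applies with $\alpha=e^{-\omega_0^2/2}$. Restrict its integral to $|\omega-\omega_0|\le3s$, where $\omega/\omega_0=1+o(1)$. This proves (7). ∎

### B.5 End of the proof

Write $x=|\omega|-\omega_0$. We claim that, for small $d$ and every $\omega$,

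$$
\operatorname{sinc}(d\omega)\ge(1-d)\chi(\sqrt d\,\omega)^2+d^3-\frac{e^{2\pi^2d-1}}{2\omega_0^2}\,e^{2\omega_0x}\,\mathbf 1_{\{|x|\le3s\}}-2\cdot\mathbf 1_{\{x>3s\}} . \tag{8}
$$

If $|\omega|\le2d^{-1/2}$, this follows from $\operatorname{sinc}(d\omega)\ge1-2d/3$. If $x>3s$, it follows from $\operatorname{sinc}\ge-1$. Otherwise the term in $\chi$ vanishes. The elementary inequality $\operatorname{sinc}u\ge1-u/\pi$, valid for $u\ge0$, then gives

$$
d^3-\operatorname{sinc}(d\omega)\le\frac{y}{2\omega_0^2},\qquad y=2\omega_0x+2\pi^2d .
$$

For $x<-3s$ we have $y<0$. For $|x|\le3s$ we use $y\le e^{y-1}$. This proves (8).

Integrate (8) against $\mu$. By symmetry, the two windows around $\pm\omega_0$ contribute equally. Lemmas 3 and 5 yield

$$
G\ge(1-d-\sqrt d)\,I_0+(d^3-C_\varepsilon d^4)\,I-(1+\varepsilon+o(1))\,H(d).
$$

The middle term is nonnegative for small $d$.

It remains to show that $I_0\ge(1-C\sqrt d)\,r(\nu)$. This is trivial when $r(\nu)=0$. Otherwise center $\nu$, which changes neither $G$ nor $I_0$. Then $\|wh\|=r(\nu)^{-1/2}\ge1$. By Plancherel's theorem,

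$$
\|h_1\|\le\sqrt d\,\|h'\|\le\sqrt d,\qquad\|wh_0\|\le\|wh\|+\sqrt d\,\|\chi'\|_\infty .
$$

Heisenberg's inequality $\|h_0\|^2\le2\|wh_0\|\,\|h_0'\|$ gives the required bound. Since $\varepsilon$ is arbitrary, we have proved, uniformly in $\nu$,

$$
G(d,\nu)\ge(1-o(1))\,r(\nu)-(1+o(1))\,H(d).
$$

This is the lower bound in Theorem 2. ∎

## C Discrete Gaussian errors and the remaining proofs

### C.1 An exact formula

Fix $\omega>0$ and $r\in(0,1)$. Put $\kappa=1-r$, $v=\kappa/r$ and $q=e^{-\kappa\omega^2/2}$. Let $\nu$ be supported on $(2\pi/\omega)\mathbb Z$, with weights proportional to $e^{-x^2/(2v)}$.

Its variance is at most $v$, a known property of the discrete Gaussian (Canonne et al., 2020). Indeed, the periodic function $y\mapsto\sum_xe^{-(x-y)^2/(2v)}$ has positive Fourier coefficients, so it is largest at zero. Completing the square then gives $\mathbb E[e^{t\xi}]\le e^{vt^2/2}$. Thus $r(\nu)\ge r$.

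The identity $(w-x)^2+x^2/v=rw^2+(x-\kappa w)^2/\kappa$ and Poisson summation give

$$
f(w)\propto e^{-rw^2/2}\,\Theta(\kappa\omega w),\qquad\Theta(y)=1+2\sum_{j\ge1}q^{j^2}\cos(jy).
$$

The classical expansion of the logarithmic derivative of this theta function (NIST, §20.5) is

$$
-\frac{\Theta'(y)}{\Theta(y)}=2\sum_{j\ge1}(-1)^{j-1}\frac{q^j}{1-q^{2j}}\sin(jy).
$$

By symmetry of $\nu$, $\mathbb E_P[W]=d$ and $\mathbb E_P[\sin(tW)]=e^{-t^2/2}\hat\nu(t)\sin(td)$. Moreover, $\hat\nu$ is even and $\omega$-periodic. Substituting in (1), we obtain

$$
G(d,\nu)=r+\frac{2\kappa\omega}{d}\sum_{j\ge1}(-1)^{j-1}\frac{q^{j+\kappa j^2}}{1-q^{2j}}\;\hat\nu(jr\omega)\,\sin(j\kappa\omega d). \tag{9}
$$

The variance bound gives $1-j^2r\omega^2/2\le\hat\nu(jr\omega)\le1$. By dominated convergence, as $r\to0$ with $d$ and $\omega$ fixed,

$$
G(d,\nu)\longrightarrow\frac{2\omega}{d}\sum_{j\ge1}(-1)^{j-1}a_j\sin(j\omega d),\qquad a_j=\frac{e^{-j(j+1)\omega^2/2}}{1-e^{-j\omega^2}} . \tag{10}
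$$

### C.2 Proof of Theorem 2: the upper bound

If $r\ge H(d)/d$, take Gaussian error, for which $G=r$. This suffices because $H(d)\le d\,r$.

If $0<r<H(d)/d$, use (9) with $\omega=\pi/d+d/(2\pi)$. Then $r$ is smaller than every power of $d$. Uniformly over this range,

$$
\frac{2\kappa\omega}{d}\sim\frac{2\pi}{d^2},\qquad q^{1+\kappa}\sim H(d),\qquad\hat\nu(r\omega)\to1,\qquad\sin(\kappa\omega d)\sim-\frac{d^2}{2\pi}.
$$

The term $j=1$ therefore contributes $-(1+o(1))H(d)$. All other terms together contribute $O(d^{-2}q^5)=o(H(d))$. Hence

$$
G_*(d,r)\le r-(1-o(1))H(d).
$$

The case $r=0$ follows by letting $r\downarrow0$, since $G_*(d,0)\le G_*(d,r)$. ∎

### C.3 Proof of Corollary 1

Parts 1 and 2 follow from Theorem 2 at $r=0$ and $r=(1\pm\varepsilon)H(d)$, together with $G\le1$.

In part 3, the upper bound follows from part 1 for small $d$, and from $G\ge-1$ otherwise. The lower bound holds for small $d$ by part 1, and for large $d$ by Proposition 1.

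For any remaining $d$, take $\omega=3\pi/(2d)$ in (10). The sum becomes $-(a_1-a_3+a_5-\cdots)$. It is negative because the $a_j$ strictly decrease. Thus some $\nu$ has $G(d,\nu)<0$. Each function $G(\cdot,\nu)$ is continuous, so the worst harm is bounded away from zero on every compact subset of $(0,\infty)$. ∎

### C.4 Proof of Corollary 2

Choose units in which $\sigma_{prox}=1$, and let $\nu$ be the trial law of $X_{mis}$. The proxy has density $f=\phi*\nu$ in the trial and $f(\cdot-d)$ in the target. With $\psi=-f'/f$, Tweedie's formula gives

$$
\mathbb E_Q[X_{mis}\mid X_{prox}]=X_{prox}-\psi(X_{prox}).
$$

Since $\mathbb E_P[X_{prox}]=\mathbb E_P[X_{mis}]$, we obtain $B_{prox}=-\delta_{mis}\,d\,G(d,\nu)$. Also $B_{obs}=-\delta_{mis}\,d$, so $B_{prox}/B_{obs}=G(d,\nu)$.

Theorem 1 bounds this ratio by one in absolute value. Theorem 2 at $r=0$ gives its infimum, because the laws used in Section C.2 are integrable. ∎
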